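# Optimal basis for orthogonal series estimation of the density-weighted average derivative on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the smallest order of the maximal mean squared error that the orthogonal series estimator of the density-weighted average derivative can have. The regressor lies on the circle, its density ranges over a Sobolev ball of order $s$, the regression function ranges over a Sobolev ball of order two, and the response has bounded conditional second moment. Over all nonrandom, continuously differentiable orthonormal systems, the order is $1$ for $0\le s\le 1/2$, $N^{-(2s-1)/s}$ for $1/2<s<1$, $N^{-1}\sqrt{\log N}$ for $s=1$ and $N^{-1}$ for $s>1$. One explicit, uniformly bounded basis attains all these orders. For $1/2<s\le1$, every such system is slower than the kernel estimator.

*Keywords:* Density-weighted average derivative; Orthogonal series method; Optimal basis; Rate of convergence

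## 1. Introduction

Powell et al. (1989) estimated the coefficients of an index model through a kernel estimator of the density-weighted average derivative. The effects of bandwidth and smoothness on this estimator have been studied by Powell and Stoker (1996), Newey et al. (2004), Schafgans and Zinde-Walsh (2010) and Cattaneo et al. (2014, 2023), among others.

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, where $X$ has density $f$ and $g(X)=E(Y|X)$. The parameter is
$$\delta=E[f(X)g'(X)]=\int f^2g'.$$
Prakasa Rao (1995) introduced the estimator
$$\hat\delta_N=-\frac{2}{N(N-1)}\sum_{i\ne j}Y_i\sum_{l=1}^{q}e_l'(X_i)e_l(X_j),\tag{1.1}$$
where the $e_l$ are orthonormal. He proved its consistency on the line under conditions on the basis and on $q$. Chesneau et al. (2014) obtained the parametric rate for a wavelet version under smoothness conditions.

In these papers the basis is given. We ask how good (1.1) can be made by choosing the basis. For $\int f^2$, the trigonometric basis already gives the parametric rate under essentially minimal smoothness (Bickel and Ritov, 1988; Laurent, 1996). For $\delta$ we shall see that the trigonometric basis can be improved by a power of $N$, and that for rough densities even the best basis is inferior to a kernel.

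We take $X$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, so that integration by parts produces no boundary term. Let $\phi_n(x)=e^{2\pi inx}$ and $\hat u_n=\langle u,\phi_n\rangle$. The Sobolev space $H^s$ has norm given by $\|u\|_{(s)}^2=\sum(1+n^2)^s|\hat u_n|^2$. The symbol $\|\cdot\|$ denotes the norm, or the operator norm, in $L^2(\mathbb T)$. For $s\ge0$ and a fixed $L\ge2$, let $\mathcal P_s$ be the class of distributions such that

(A1) $\|g\|_{(2)}\le L$ and $E(Y^2|X)\le L$;

(A2) $\|f\|_{(s)}\le L$.

A *system* is a finite orthonormal set of real $C^1$ functions on $\mathbb T$. It may depend on $N$, $s$ and $L$, but not on the data. Put
$$R_N(s)=\inf_{\text{systems}}\ \sup_{\mathcal P_s}E(\hat\delta_N-\delta)^2 .$$
We prove that
$$R_N(s)\asymp\begin{cases}1,&0\le s\le1/2,\\ N^{-(2s-1)/s},&1/2<s<1,\\ N^{-1}\sqrt{\log N},&s=1,\\ N^{-1},&s>1.\end{cases}\tag{1.2}$$
All these orders are attained by initial segments of one basis, each nonconstant element of which combines at most two sinusoids. The trigonometric basis is slower by a power of $N$ whenever $1/2<s<5/4$. At $s=1$, for instance, it gives at best $N^{-4/5}$, while the best basis gives $N^{-1}\sqrt{\log N}$ and the kernel estimator gives $N^{-1}$.

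The proofs treat the bias as the commutator of a finite-rank projection with a differential operator. The lower bound develops the dimension count of Halmos (1968) for the unilateral shift. Related obstructions for almost commuting matrices appear in Voiculescu (1983) and Davidson (1985). Their connection with compressed operators and spectral gaps appears in Hastings and Loring (2010) and Stubbs et al. (2020). The basis is built with the gradual exchange technique of Berg (1975).

Throughout, $C$ and $c$ are positive constants depending only on $s$ and $L$. We use the fact that, for $s>1/2$, $H^s$ is an algebra which embeds in $L^\infty$.

## 2. Lower bounds for an arbitrary system

Fix a system. Let $V$ be its complex span, $P$ the orthogonal projection on $V$, $Q=I-P$ and $\tau^2=\sum_l\|e_l'\|^2$. The bias of (1.1) is
$$b_g(f)=-2\int gf(Pf)'-\int g'f^2.\tag{2.1}$$
This is a bounded quadratic form on real $L^2$. We write $b_g(u,v)$ for the associated symmetric bilinear form.

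Let $k(x,y)=\sum e_l'(x)e_l(y)$. If $X$ is uniform and $Y$ is an independent random sign, then $\delta=0$ and
$$E\hat\delta_N^2=\frac{4}{N(N-1)^2}E\Big\{\sum_{j\ge2}k(X_1,X_j)\Big\}^2\ge\frac{4\tau^2}{N^2},\tag{2.2}$$
because each cross term equals $E\{\int k(X_1,y)\,dy\}^2\ge0$. We shall show that a small bias forces $\tau$ to be large.

Let $\mathcal G=\{1,\cos2\pi x,\sin2\pi x\}$ and $0\le s\le1$. Suppose that the absolute bias is at most $\beta$ over $\mathcal P_s$. If $w\ge0$ and $\|w\|_{(s)}\le1$, the density proportional to $1+w$ satisfies (A2), so $|b_g(1+w)|\le4\beta$ for $g\in\mathcal G$. Moreover,
$$2b_g(w_1,w_2)=b_g(1+w_1+w_2)-b_g(1+w_1)-b_g(1+w_2)+b_g(1).\tag{2.3}$$
The positive and negative parts of a real $u\in H^s$ have norms at most $C\|u\|_{(s)}$. Hence
$$|b_g(u)|\le r\|u\|_{(s)}^2\qquad(u\in H^s\text{ real},\ g\in\mathcal G)\tag{2.4}$$
holds with $r=C\beta$. We exploit (2.4) through the following lemma, in which $[A,B]=AB-BA$.

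**Lemma 1.** *Let $T$ be an isometry, $\phi$ a unit vector orthogonal to its range, and $W$ an operator with $0\le W\le I$. Let $0<\varepsilon\le1/128$. Suppose that $\|[T,W]\|\le\varepsilon^2$ and that*
$$\|[P,W]\|,\quad\|[P,T]W\|,\quad\|W[P,T]\|,\quad\|Q\phi\|,\quad\|\phi-W\phi\|$$
*are all at most $\varepsilon$. Then $\widetilde W=PWP$ has at least $1/(64\varepsilon^2)$ eigenvalues in $(1/4,3/4)$.*

**Proof.** Suppose that $(a,a+\gamma)\subset(1/4,3/4)$ contains no eigenvalue. Write $P=P_0+P_1+P_2$, where the terms are the spectral projections of $\widetilde W|_V$ for $[a+\gamma,1]$, $[1/8,a]$ and $[0,1/8)$ respectively.

We have $\phi-\widetilde W\phi=Q\phi+P(\phi-W\phi)+PWQ\phi$, and $I-\widetilde W\ge1/4$ on the range of $I-P_0$. Therefore $\|(I-P_0)\phi\|\le12\varepsilon$.

For $i=0,1$, let $\Theta_i$ be the inverse of $\widetilde W$ on the range of $P_i$, extended by zero. Then $P_0=PW\Theta_0$ and $P_1=\Theta_1WP$, so that
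$$\|QTP_0\|=\|Q[T,P]W\Theta_0\|\le4\varepsilon,\qquad\|P_1TQ\|=\|\Theta_1W[P,T]Q\|\le8\varepsilon .$$
For $Z_i=P_iTP_0$, $i=1,2$, we have
$$\widetilde WZ_i-Z_i\widetilde W=P_i[W,T]P_0-(P_iWQ)(QTP_0)+(P_iTQ)(QWP_0).$$
The right side has norm at most $13\varepsilon^2$ for $i=1$ and at most $6\varepsilon$ for $i=2$. On the left,
$$\|Z_i\widetilde W\|\ge(a+\gamma)\|Z_i\|,\qquad\|\widetilde WZ_1\|\le a\|Z_1\|,\qquad\|\widetilde WZ_2\|\le\|Z_2\|/8 .$$
Thus $\|Z_1\|\le13\varepsilon^2/\gamma$ and $\|Z_2\|\le48\varepsilon$.

The space $T(\operatorname{ran}P_0)\oplus\mathbb C\phi$ has dimension $\operatorname{rank}P_0+1$, so it contains a unit vector annihilated by $P_0$. Consequently,
$$1\le\|(I-P_0)TP_0\|+\|(I-P_0)\phi\|\le64\varepsilon+13\varepsilon^2/\gamma .$$
This gives $\gamma\le26\varepsilon^2$. The number of eigenvalues in $(1/4,3/4)$ is therefore at least $1/(52\varepsilon^2)-1\ge1/(64\varepsilon^2)$. ∎

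Let $S\phi_n=\phi_{n+1}$ and $\Lambda\phi_n=\lambda_n\phi_n$, where $\lambda_n=|n-1/2|$. Let $\Pi_+$ and $\Pi_-$ project on the frequencies $n\ge1$ and $n\le0$. For $M\ge2$ we take
$$T=S\Pi_++\Pi_-,\qquad\phi=\phi_1,\qquad W=(I+\Lambda^2/M^2)^{-1}.$$

**Lemma 2.** *If (2.4) holds with $1/2\le s\le1$ and $0<r\le1$, then the six norm bounds assumed in Lemma 1 hold with*
$$\varepsilon=C\big(rM^{2s-1}+r^{1/3}+M^{-1/2}\big).\tag{2.5}$$

**Proof.** The norms of $[S,W]$, $[T,W]$ and $\phi-W\phi$ are at most $1/M$, by inspection of the diagonal entries $W_n$ of $W$.

Write $Q_{mn}=\langle Q\phi_n,\phi_m\rangle$. For an infinite matrix $Z$, put $|Z|_\sigma=\|\Lambda^{-\sigma}Z\Lambda^{-\sigma}\|$. For a real trigonometric polynomial $u$, (2.1) becomes $b_g(u)=2\int gu(Qu)'$. By polarization and linearity in $g$, (2.4) gives
$$\Big|\int g\{(Qu)'\bar v+u\overline{(Qv)'}\}\Big|\le Cr\|u\|_{(s)}\|v\|_{(s)}\tag{2.6}$$
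for complex trigonometric polynomials $u,v$ and $g\in\{\phi_0,\phi_1\}$. At $(g,u,v)=(\phi_k,\phi_n,\phi_{m+k})$, the integral equals $2\pi i\{mQ_{mn}-(n+k)Q_{m+k,n+k}\}$. Hence the matrices
$$A_{mn}=(m-n)Q_{mn},\qquad B_{mn}=mQ_{mn}-(n+1)Q_{m+1,n+1}$$
satisfy
$$|A|_s+|B|_s\le Cr.\tag{2.7}$$
Since $B_{00}+\dots+B_{n-1,n-1}=-nQ_{nn}$, we obtain
$$Q_{nn}\le Crn^2\qquad(n\ge1).\tag{2.8}$$
In particular, $\|Q\phi\|\le Cr^{1/2}$.

The entries of $[Q,W]$ are $M^{-2}W_mW_n(m+n-1)A_{mn}$. Also $\|W\Lambda^a\|\le M^a$ for $0\le a\le2$. Therefore
$$\|[Q,W]\|\le2M^{-2}\|W\Lambda^{1+s}\|\,\|W\Lambda^s\|\,|A|_s\le CrM^{2s-1}.$$

It remains to treat $[Q,T]$. We first show that, for $\sigma\in\{1/2,s\}$,
$$\Big\|\Big(\frac{Z_{mn}W_n}{\lambda_m+\lambda_n}\Big)_{m,n}\Big\|\le CM^{2\sigma-1}|Z|_\sigma.\tag{2.9}$$
For $x,y>0$, put $\mu(x,y)=x^\sigma y^\sigma/\{(x+y)(1+y^2/M^2)\}$. Then $|y\,\partial\mu/\partial y|\le3\mu$ and
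$$\int_0^\infty\mu^2(x,y)\,\frac{dy}{y}\le CM^{4\sigma-2}.$$
For $\sigma>1/2$ this follows from $x^\sigma y^{1-\sigma}\le x+y$, and for $\sigma=1/2$ from $\int_0^\infty x(x+y)^{-2}dy=1$. Thus $t\mapsto\mu(x,e^t)$ has norm at most $CM^{2\sigma-1}$ in $H^1(\mathbb R)$, uniformly in $x$.

Point evaluations are uniformly bounded on $H^1(\mathbb R)$. Hence $\mu(\lambda_m,\lambda_n)=\langle\xi_m,\eta_n\rangle$ for vectors with $\sup\|\xi_m\|\sup\|\eta_n\|\le CM^{2\sigma-1}$. By Schur's inequality, entrywise multiplication by such a matrix increases the operator norm by at most this factor. This proves (2.9).

Now define the self-adjoint operators
$$F=\Pi_+(Q-S^{-1}QS)\Pi_+,\qquad G=\Pi_+Q\Pi_-+\Pi_-Q\Pi_+,$$
and put $Z=\Pi_+(3S^{-1}QS-Q)\Pi_+$. Comparison of entries shows that
$$\Lambda F+F\Lambda=\Pi_+(B+B^*)\Pi_++Z,\qquad\Lambda G+G\Lambda=\Pi_+A\Pi_--\Pi_-A\Pi_+ .$$
Splitting the frequencies at $n_0=r^{-1/3}$ and using (2.8), we find
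$$\|Q\Pi_+\Lambda^{-1/2}\|^2\le2\sum_{1\le n\le n_0}Q_{nn}/\lambda_n+C/n_0\le Cr^{1/3}.$$
The same bound holds with $S^{-1}QS$ in place of $Q$, so $|Z|_{1/2}\le Cr^{1/3}$. By (2.7) and (2.9), the operators $FW$, $GW$ and their adjoints have norms at most $C(rM^{2s-1}+r^{1/3})$.

Finally, if $\Pi_1$ projects on $\phi_1$, then
$$[Q,T]=-SF+\Pi_1QS\Pi_++GT-TG .$$
The second term has norm at most $\|Q\phi\|$. Multiply the identity by $W$ on either side. Moving $W$ past $S$ or $T$ costs at most $C/M$, and the required bounds follow. ∎

**Proposition.** *Let $1/2\le s\le1$. There is an $r_0=r_0(s)>0$ such that (2.4) with $0<r\le r_0$ is impossible if $s=1/2$, and otherwise implies*
$$\tau^2\ge\begin{cases}c\,r^{-2/(2s-1)},&1/2<s<1,\\ c\,r^{-2}\log(1/r),&s=1.\end{cases}$$

**Proof.** Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the map $v\mapsto v'$ on $V$, so that $\tau^2=\sum\sigma_k^2$. Suppose that the number $\varepsilon$ in (2.5) is at most $1/(128\sqrt k)$ for some integer $k\ge1$. By Lemma 1, $V$ has a $k$-dimensional subspace whose unit vectors satisfy
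$$\tfrac14\le\langle(I-W)v,v\rangle\le M^{-2}\|\Lambda v\|^2.\tag{2.10}$$
For these vectors $\|v'\|\ge2\pi(\|\Lambda v\|-1/2)\ge M$. Thus $\sigma_k\ge M$.

*Case (i): $s=1/2$.* If $r$ is small, we may take $k=1$ and let $M\to\infty$. This is a contradiction.

*Case (ii): $1/2<s<1$.* Take $k=1$ and $M=(c/r)^{1/(2s-1)}$ with $c$ small.

*Case (iii): $s=1$.* For each $k\le r^{-1/2}$, take $M=c/(r\sqrt k)$. Then
$$\varepsilon\sqrt k\le C\big(c+r^{1/12}+c^{-1/2}r^{1/8}\big)\le1/128$$
if first $c$ and then $r_0$ are chosen small. Hence $\tau^2\ge c^2r^{-2}\sum_{k\le r^{-1/2}}k^{-1}$. ∎

**Theorem 1.** (i) *For every $s\ge0$, $R_N(s)$ is at least a constant multiple of the right side of (1.2).*

(ii) *Let $0\le s<1/2$, and let any system be chosen for each $N$. Then there are a fixed density $f\in H^s$, bounded away from zero, and a fixed $g\in\mathcal G$ such that $E\hat\delta_N$ does not converge to $\delta$.*

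**Proof.** (i) Let $R$ be the maximal mean squared error of a system. For $s\le1$, (2.4) holds with $r=C\sqrt R$. The Proposition gives $R\ge c$ for $s=1/2$, and hence for $s\le1/2$.

For $1/2<s\le1$ we may assume that $r\le r_0$. Then (2.2) and the Proposition give
$$R\ge cN^{-2}R^{-1/(2s-1)}\quad(s<1),\qquad R\ge cN^{-2}R^{-1}\log(1/R)\quad(s=1).$$
The first inequality yields $R\ge cN^{-(2s-1)/s}$. The second yields $R\ge cN^{-1}\sqrt{\log N}$ unless $R\ge N^{-1/2}$, in which case there is nothing to prove.

For $s>1$, take $f=1+c\cos2\pi x$, $g=\pm N^{-1/2}\sin2\pi x$ and standard normal errors. Then $\delta=\pm2\pi cN^{-1/2}$, and the Kullback–Leibler divergence between the two laws of the sample is at most $2$. Le Cam's two-point inequality gives $R\ge c/N$.

(ii) Suppose the contrary. Then $b_g(1+w)\to0$ as $N\to\infty$ for all nonnegative $w\in H^s$ and all $g\in\mathcal G$. By (2.3), the bilinear forms tend to zero at every point of $H^s\times H^s$. They are uniformly bounded by the Banach–Steinhaus theorem, so they tend to zero uniformly on compact sets. The unit ball of $H^{1/2}$ is compact in $H^s$. This contradicts the Proposition for $s=1/2$. ∎

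## 3. A basis attaining the bounds

The trigonometric system reaches frequency $K$ at the cost $\tau^2\asymp K^3$. We shall reach it at the cost $\tau^2=O(K^2)$ by omitting most of the high frequencies. To keep the bias small, each gap is crossed by a slow rotation.

Let $I_j=\{n:2^j\le n<2^{j+1}\}$, $j\ge0$. For each integer $d\ge0$ we define a subspace $U_{j,d}$ of $\operatorname{span}\{\phi_n:n\in I_j\}$. If $4^{d+1}>2^j$, it is the whole space, and we call the block *full*. Otherwise, put $m=2^d$ and divide $I_j$ into $m$ *cells* $[a,a+\ell)$ of length $\ell=2^{j-d}\ge4m$. Let
$$\nu=\ell-3m,\qquad\theta_i=\frac\pi2\min\Big\{1,\max\Big(0,\frac{i-m}{m}\Big)\Big\}\quad(i\in\mathbb Z).$$
Then $U_{j,d}$ is the span, over all cells, of the vectors
$$\cos\theta_i\,\phi_{a+i}+\sin\theta_i\,\phi_{a+i+\nu},\qquad0\le i<3m.\tag{3.1}$$
No frequency has a nonzero coefficient in two of these vectors, so they are orthonormal. In all cases $\dim U_{j,d}\le\min(4^{d+1},2^j)$.

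The space $U_{j,d}$ contains the first $m$ and last $m$ frequencies of each cell, and it involves only the first $2m$ and last $2m$. Passing to $d+1$ halves the cells and doubles $m$, or makes the block full. Hence $U_{j,d}\subset U_{j,d+1}$. The orthogonal difference has an orthonormal basis consisting of single frequencies, vectors (3.1) of level $d+1$, and vectors $-\sin\theta_i\,\phi_{a+i}+\cos\theta_i\,\phi_{a+i+\nu}$ of level $d$.

For $0\le j\le J$, set
$$w_{Jj}=\min\{1+J-j,\sqrt{1+j}\},\qquad d(J,j)=\lfloor\log_2(2^{J-j}/w_{Jj})\rfloor .$$
Let $V_J$ be spanned by the constant $1$, the spaces $U_{j,d(J,j)}$ for $j\le J$, and their complex conjugates. We have $d(j,j)=0$, and $d(J,j)$ is nondecreasing and unbounded in $J$. Thus the $V_J$ are nested and have dense union.

Start with $e_1=1$, run through the successive orthogonal differences, and take $\sqrt2$ times the real and imaginary parts of the vectors just described. This gives an orthonormal basis $\{e_l\}$ of $L^2(\mathbb T)$ in which each $V_J$ is spanned by an initial segment. Every nonconstant element has the form
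$$\sqrt2\,(\alpha\cos2\pi nx+\beta\cos2\pi n'x),\qquad\alpha^2+\beta^2=1,$$
or the same form with sines. In particular, $|e_l|\le2$.

Take $V=V_J$ with $J$ large, and put $K=2^J$ and $K_0=K^{3/5}$. Then
$$\tau^2\le C\sum_{j\le J/2}8^j+CK^2\sum_{J/2<j\le J}\Big\{\frac1{(1+J-j)^2}+\frac1{1+j}\Big\}\le CK^2.\tag{3.2}$$
If $2^j\le K_0$, then $4^{d(J,j)+1}>4^{J-j}/(1+j)\ge2^j$, so the block is full. Hence $Q$ annihilates all frequencies $|n|\le K_0$.

Let $\Delta_j$ project on the frequencies with $|n|\in I_j$. The operators $P$ and $Q$ commute with every $\Delta_j$, so they are bounded on each Sobolev space, uniformly in $J$. Put $\epsilon_j=2^{-d(J,j)}$ for $j\le J$ and $\epsilon_j=1$ for $j>J$. With $D\phi_n=n\phi_n$ and $\Omega=S^{-1}PS-P$, we claim that
$$\|\Delta_jQDP\|\le2^j\epsilon_j,\qquad\|\Delta_j\Omega\|\le C\epsilon_j.\tag{3.3}$$

The first operator vanishes if the block is full or $j>J$. Otherwise $P$ acts separately on each cell and on its mirror image, and there $D$ differs from a constant by at most $\ell=2^j\epsilon_j$. This proves the first bound.

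For the second, the row of $P$ indexed by a point $n=a+i$ of a cell has only the entries
$$P_{nn}=\cos^2\theta_i+\sin^2\theta_{i-\nu},\qquad P_{n,n+\nu}=\tfrac12\sin2\theta_i,\qquad P_{n,n-\nu}=\tfrac12\sin2\theta_{i-\nu}.$$
Each changes by at most $\pi/m=\pi\epsilon_j$ when $i$ increases by one. The same applies to mirrored cells. If $n$ and $n+1$ do not share a cell or a mirrored cell, then row $n$ of $\Omega$ vanishes, except for a single entry $\pm1$ when $n=2K-1$ or $n=-2K$. In those two cases $\epsilon_j=1$. The Hermitian matrix $\Omega$ therefore has at most three nonzero entries in each row and column, and those in $\Delta_j\Omega$ are $O(\epsilon_j)$. This proves (3.3).

We next bound the bias over $\mathcal P_s$ for $1/2<s\le2$. Substituting $f=Pf+Qf$ in (2.1) gives
$$b_g(f)=-2\int(gPf)'Qf-\int g'(Qf)^2.\tag{3.4}$$
The last term is $O(K_0^{-2s})$. Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|k|\le K_0/2$. By the algebra property,
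$$\Big|\int(g_1Pf)'Qf\Big|\le C\|g_1\|_{(s)}\|Pf\|_{(s)}\|Qf\|_{(1-s)}\le CK_0^{s-2}K_0^{1-2s}=CK_0^{-1-s}.\tag{3.5}$$

Now let $|k|\le K_0/2$ and $2^j>K_0$. Put $\Delta_j^\circ=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$ and $\epsilon_j^\circ=\epsilon_{j-1}+\epsilon_j+\epsilon_{j+1}$. For $|i|\le|k|$ we have $\Delta_jS^i=\Delta_jS^i\Delta_j^\circ$. Also,
$$QS^kP=Q(S^kPS^{-k}-P)S^k,$$
and the bracket is a sum of $|k|$ terms $\pm S^i\Omega S^{-i}$ with $|i|\le|k|$. So (3.3) gives $\|\Delta_jQS^kP\|\le C|k|\epsilon_j^\circ$. From $QDS^kP=(QDP)S^kP+QD(QS^kP)$ we then get
$$\|\Delta_jQDS^kP\|\le C(1+|k|)2^j\epsilon_j^\circ .$$
Let $\rho=\sup\{2^{j(1-2s)}\epsilon_j:2^j>K_0/2\}$. Since $\sum(1+|k|)|\hat g_k|\le C\|g\|_{(2)}$,
$$\begin{aligned}\Big|\int(g_0Pf)'Qf\Big|&\le2\pi\sum_{|k|\le K_0/2}|\hat g_k|\sum_{2^j>K_0}\big|\langle\Delta_jQDS^kP\Delta_j^\circ f,\Delta_jf\rangle\big|\\&\le C\rho\sum_{j\ge1}2^{2sj}\|\Delta_j^\circ f\|^2\le C\rho .\end{aligned}\tag{3.6}$$

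The terms defining $\rho$ are at most $K^{1-2s}$ for $j>J$, and at most $2w_{Jj}K^{-1}2^{j(2-2s)}$ for $j\le J$. We use $w_{Jj}\le1+J-j$ when $s<1$, and $w_{Jj}\le\sqrt{1+J}$ when $s\ge1$. Combining (3.4)–(3.6), we obtain, for some $\eta=\eta(s)>0$,
$$|b_g(f)|\le C\begin{cases}K^{1-2s},&1/2<s<1,\\ K^{-1}\sqrt{\log K},&s=1,\\ K^{-1-\eta},&1<s\le2.\end{cases}\tag{3.7}$$

For the variance, Hoeffding's decomposition gives
$$\hat\delta_N-E\hat\delta_N=-\frac2N\sum_{i=1}^N\{\zeta_J(X_i,Y_i)-E\zeta_J(X,Y)\}+\xi_N,\tag{3.8}$$
where
$$\zeta_J(x,y)=y(Pf)'(x)-[P(gf)'](x),\qquad P(gf)'=-\sum_{l\le q}\langle gf,e_l'\rangle e_l .$$
Since $f$ and $E(Y^2|X)$ are bounded, the degenerate part satisfies
$$E\xi_N^2\le CN^{-2}E[Y_1^2k^2(X_1,X_2)]\le C\tau^2/N^2 .$$
The space $V_J$ contains only frequencies $|n|<2K$, and $\|Pf\|_{(s)}+\|gf\|_{(s)}\le C$. Hence $E\zeta_J^2\le CK^{2(1-s)_+}$, and by (3.2),
$$\operatorname{var}(\hat\delta_N)\le C\Big\{\frac{K^{2(1-s)_+}}{N}+\frac{K^2}{N^2}\Big\}.\tag{3.9}$$

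**Theorem 2.** *Use the basis constructed above. For $0\le s\le1/2$, take $q=1$. For $s>1/2$, take $q=\dim V_J$, where*
$$2^J\asymp\begin{cases}N^{1/(2s)},&1/2<s<1,\\ N^{1/2}(\log N)^{1/4},&s=1,\\ N^{1/2}/\log N,&s>1.\end{cases}$$
*Then $\sup_{\mathcal P_s}E(\hat\delta_N-\delta)^2$ has the order of the right side of (1.2). Moreover, for every distribution in $\mathcal P_s$ with $s>1$,*
$$\sqrt N(\hat\delta_N-\delta)\xrightarrow{d}\mathcal N(0,E\psi^2),\qquad\psi=2\{f(X)g'(X)-\delta-f'(X)(Y-g(X))\}.$$

**Proof.** For $q=1$ we have $\hat\delta_N=0$, and $\delta$ is bounded on $\mathcal P_0$. For $s>1/2$ we may assume that $s\le2$, since the classes decrease with $s$. The upper bounds follow from (3.7) and (3.9), and the lower bounds from Theorem 1.

For $s>1$, the bias is $o(N^{-1/2})$ and $E\xi_N^2=o(N^{-1})$. Since $P\to I$ strongly in $L^2$ and in $H^1$, $\zeta_J(X,Y)$ converges in mean square to $Yf'(X)-(gf)'(X)$. The limit law follows from (3.8) and the central limit theorem. ∎

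The function $\psi$ is the influence function found by Powell et al. (1989) for the kernel estimator.

## 4. Remarks

**The kernel estimator.** Let $\kappa$ be a fixed even $C^1$ density supported on $[-1,1]$, and put $\kappa_h(t)=\kappa(t/h)/h$. The estimator of Powell et al. (1989) replaces $k(x,y)$ by $\kappa_h'(x-y)$. Since $\kappa_h'$ is odd, its mean is $-\int t\kappa_h'(t)\Gamma(t)\,dt$, where
$$\begin{aligned}\Gamma(t)&=\int\frac{g(y+t)-g(y)}{t}f(y+t)f(y)\,dy\\&=\int f^2(y)\frac{g(y+t)-g(y-t)}{2t}\,dy-\frac12\int\frac{g(y+t)-g(y)}{t}\{f(y+t)-f(y)\}^2dy .\end{aligned}$$
Let $1/2<s\le1$. The last term is $O(|t|^{2s})$. The preceding term is $\delta+O(|t|^{1+s})$, by Parseval's identity, the bounds on $\|f^2\|_{(s)}$ and $\|g'\|_{(1)}$, and the inequality $|x^{-1}\sin x-1|\le C|x|^{1+s}$. As $-\int t\kappa_h'(t)\,dt=1$, the bias is $O(h^{2s})$.

We also have $\|(\kappa_h*u)'\|=O(h^{s-1}\|u\|_{(s)})$. The decomposition used in (3.8) therefore gives variance $O(h^{2s-2}/N+h^{-3}/N^2)$. With $h=N^{-1/(2s+2)}$, the maximal mean squared error over $\mathcal P_s$ is
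$$O(N^{-2s/(s+1)})=o(R_N(s)).$$
Thus the loss in (1.2) for $1/2<s\le1$, relative to this rate, is caused by the form of the estimator.

**The trigonometric basis.** Take its first $q\ge2$ elements in the usual order, with cosines before sines, and let $n=\lfloor q/2\rfloor$. For
$$f=1+cn^{-s}\{\cos2\pi nx+\cos2\pi(n+1)x\},\qquad g=\sin2\pi x,$$
the bias is $2\int gf(Qf)'=-\pi c^2(n+1)n^{-2s}$. Also $\tau^2\ge cn^3$. By (2.2), for $s>1/2$ the maximal mean squared error is at least
$$c(n^{2-4s}+n^3/N^2)\ge cN^{-4(2s-1)/(4s+1)}.$$
This exceeds (1.2) by a power of $N$ when $1/2<s<5/4$.

**Nonperiodic systems.** For $s>1/2$, Theorem 1(i) also holds, over the same classes $\mathcal P_s$, for orthonormal sets in $C^1[0,1]$ whose span contains the constants. This covers the Legendre polynomials and the cosine basis. Only two steps change.

First, (2.6) with $g=v=1$ gives $|(Qu)(1)-(Qu)(0)|\le Cr\|u\|_{(s)}$. Since $|v(0)|\le C\|v\|_{(s)}$, the boundary terms that arise in passing from (2.6) to (2.7) are $O(r\|u\|_{(s)}\|v\|_{(s)})$. So (2.7) remains valid.

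Second, for a unit vector $v\in V$ we have $2\pi in\hat v_n=\langle v',\phi_n\rangle-v(1)+v(0)$ and $|v(1)-v(0)|^2\le C(1+\|v'\|)$. Hence (2.10) is replaced by
$$\tfrac14\le\langle(I-W)v,v\rangle\le C\big\{(1+\|v'\|^2)/M^2+(1+\|v'\|)/M\big\}.$$
This still gives $\|v'\|\ge cM$ for large $M$.

**Scope of the lower bounds.** Theorem 1 concerns moments, and it uses orthonormality on the domain of the regressor. We claim no lower bound in probability, and none for bases of $L^2(\mathbb R)$. Indeed, functions with Gram matrix at most $I$ can be made orthonormal by changing them on an arbitrarily short interval. One cuts them off there and adds functions that supply the missing part of the Gram matrix. A tapered series estimator can thus agree with one of the form (1.1) unless the sample meets that interval.

We do not know the analogue of (1.2) for Hölder classes of densities, or for the gradient when there are several regressors.
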